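# A Sharp Graph-Growth Threshold for Size-Independent Nash Equilibrium Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-correction methods can follow a moving Nash equilibrium (NE) with one gradient step per sample, but their error bounds grow with the number of players. This paper determines when that growth can be avoided. We consider strongly monotone games on graphs, with condition number $\kappa$, in which each equilibrium action has a bounded $p$-th derivative. A bounded number of steps per sample can keep every player's error independent of the network size if and only if the exponential growth rate of the graphs is strictly below $b_c=(\kappa+1)/(\kappa-1)$. Below this threshold, one step gives error $O(h^p)$ for sampling period $h$. Moreover, on every connected graph with $N$ players, the optimal error of player $i$ is $h^p(\sum_j b_c^{-d(i,j)})^{1/2}$ up to a factor $N^{o(1)}$. A one-step method attains this value, and no randomized algorithm with $o(\log N)$ gradient evaluations per player and sample does better, even with unlimited communication.

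## 1 Introduction

In power, traffic and robotic networks, each player interacts with a few others and the equilibrium moves while it is being computed. A player cares about the error in its own action. A tracking method is therefore scalable only if this error, and the work per sample, stay bounded as the network grows. This is the analogue for games of string stability in vehicle platoons (Swaroop & Hedrick, 1996).

Prediction-correction methods were developed for time-varying optimization by Simonetto et al. (2016). Chen, Ma, Yi and Hong (2022) brought them to distributed NE tracking. They showed that extrapolation over a long baseline gives error $O(h^2)$ with a single correction step. Their bound concerns the Euclidean norm of all errors together, and both the bound and the tuning depend on $N$. In optimization, Kamijima, Marumo and Takeda (2025) obtain order $h^p$ when the corrector contracts by a factor below $1/(2^p-1)$. Madden, Becker and Dall'Anese (2021) prove lower bounds for bounded drift. These results also use the Euclidean norm, which cannot tell whether the error is spread over the network or concentrated on one player.

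A separate literature shows that the influence of distant nodes decays. It covers banded matrices (Demko, Moss & Smith, 1984), nonlinear programs (Shin, Anitescu & Zavala, 2022) and stochastic network games (Neuman & Tuschmann, 2026; Cirant & Redaelli, 2026). Such results give sufficient conditions for a solution to be local. To our knowledge, no necessary and sufficient condition for scalable tracking is known.

We ask on which networks the one-step principle of Chen et al. holds uniformly in the number of players. The contributions are the following.

1) Size-independent tracking with boundedly many steps per sample is possible exactly when the growth rate of the graphs is below $(\kappa+1)/(\kappa-1)$. The critical case is included, and one step suffices whenever any bounded number does (Theorem 4).

2) We find the minimax error of every player on every graph, up to a factor $N^{o(1)}$ (Corollary 1). On regular trees and random regular graphs above the threshold, it is an explicit power of $N$. Removing this growth takes $\Theta(\log N)$ correction steps.

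3) Gradient information and communication are separate obstructions. One lower bound permits unlimited communication (Theorem 2). The other permits unlimited local computation and uses only quadratic games with constant coupling (Theorem 3).

4) For potential games on graphs of bounded degree, and hence for locally coupled convex optimization, the exact threshold is $((\sqrt\kappa+1)/(\sqrt\kappa-1))^2$ (Corollary 2).

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 proves the theorems, Section 5 applies them to concrete networks, and Section 6 concludes. The lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $a_+=\max\{a,0\}$. Graph distance is $d(\cdot,\cdot)$, and $S_r(i)=\{j:d(i,j)=r\}$. In a rooted tree, $\operatorname{lev}(v)$ is the level of $v$, with the root at level $0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $p$.

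## 2 Problem Formulation

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. At time $t\ge0$, player $i$ chooses $x_i\in\mathbb R$ and has cost $J_i^t(x)$. The pseudo-gradient is $F^t(x)=[\nabla_iJ_i^t(x)]_{i\in\mathcal V}$, and the NE $x^*(t)$ is its zero. Fix an integer $p\ge1$ and constants $c_p>0$ and $0<\mu<L$.

**Assumption 1.** Each $x_i^*$ is $p$ times continuously differentiable, and $|(x_i^*)^{(p)}(t)|\le c_p$.

**Assumption 2.** For every $t$:

i) $F_i^t$ depends only on the actions of $i$ and its neighbors;

ii) $\langle F^t(x)-F^t(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$;

iii) $\|F^t(x)-F^t(y)\|\le L\|x-y\|$ for all $x,y$.

Games that satisfy both assumptions are called *admissible*. Put
$$\kappa=\frac L\mu,\qquad b_c=\frac{\kappa+1}{\kappa-1}.$$

**Remark 1.** As in Chen et al. (2022), only the equilibrium is assumed regular in time. Here its motion is bounded player by player, so that $c_p$ does not hide a dependence on $N$. Their fully coupled games correspond to a complete graph $\mathcal G$.

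The game is sampled at $t_k=kh$. A *$\tau$-step algorithm* performs $\tau\ge1$ rounds in period $k$. In each round, every player sends arbitrary messages to its neighbors and evaluates $F_i^{t_k}$ at one point of its choice. After the last round it outputs $x_{i,k}$. The players know $\mathcal G$ and all constants, have unlimited memory, and may use any measurable rules and shared randomness. The worst-case error of player $i$ is
$$E_i=\sup_{\text{admissible games}}\ \limsup_{k\to\infty}\ \mathbb E\,|x_{i,k}-x_i^*(t_k)|.$$
The game is fixed before the algorithm's random choices are made.

For a family $\mathfrak G$ of graphs, let $V(r)$ be the supremum of the number of vertices in a ball of radius $r$, over all centers and all graphs in the family. The *growth rate* is
$$b(\mathfrak G)=\limsup_{r\to\infty}V(r)^{1/r}\in[1,\infty].$$

The analysis uses norms centered at the players of interest. For nonempty $\mathcal I\subseteq\mathcal V$ and $\delta\in[0,1]$, define
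$$w_j=b_c^{-(1-\delta)d(j,\mathcal I)},\qquad \langle x,y\rangle_w=\sum_jw_jx_jy_j,\qquad Z_{\mathcal I}(\delta)=\sum_jw_j .$$
We abbreviate
$$Z_i=Z_{\{i\}}(0)=\sum_j b_c^{-d(i,j)}.$$

**Lemma 1.** Under Assumption 2, $F^t$ is $\delta\mu$-strongly monotone and $\sqrt{b_c}\,L$-Lipschitz with respect to $\langle\cdot,\cdot\rangle_w$, for every $\mathcal I$ and every $\delta\in(0,1]$.

Exponential weighting goes back to Combes and Thomas (1973), and $b_c^{-1/2}$ is the decay rate of Demko et al. (1984) for inverses of general tridiagonal matrices. The point of Lemma 1 is that monotonicity itself survives the weighting all the way up to that rate. It gives one contraction norm for all admissible games, which is needed when the game changes after every step.

## 3 Algorithm Design

Choose $\delta\in(0,1]$ and $\tau\ge1$, and set
$$K=\frac{b_c\kappa^2}{\delta^2},\qquad \alpha=\frac{\delta\mu}{b_cL^2},\qquad q=\Big\lceil\frac{20K}{\tau}\Big\rceil .\tag{1}$$
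For $l=0,\dots,p-1$, define lags and weights
$$n_l=1+ql^2,\qquad \omega_l=\prod_{0\le j\le p-1,\ j\ne l}\frac{n_j}{n_j-n_l}.$$

> **Algorithm 1.** Local prediction-correction for player $i$.
>
> **Initialization:** Choose any $x_{i,0}$, and put $x_{i,k}=x_{i,0}$ for $k<0$.
>
> For $k=1,2,\dots$:
>
> 1. Predict $\hat x_i^0=\sum_{l=0}^{p-1}\omega_l\,x_{i,k-n_l}$.
> 2. For $s=0,\dots,\tau-1$, exchange $\hat x_i^s$ with the neighbors and set $\hat x_i^{s+1}=\hat x_i^s-\alpha F_i^{t_k}(\hat x^s)$.
> 3. Output $x_{i,k}=\hat x_i^\tau$.

**The prediction step design:** The predictor is Lagrange extrapolation from quadratically spaced lags. For $p=2$ its weights are $(q+1)/q$ and $-1/q$, which is the predictor of Chen et al. (2022). The lags for general $p$ are those used by Güntürk (2003) in sigma-delta quantization. They keep $\sum_l|\omega_l|$ close to one, so the predictor barely amplifies errors in any norm.

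**The correction step design:** The corrector is gradient play. By Lemma 1, it contracts in all the weighted norms at once. One run of the algorithm can therefore be analyzed separately around each player. The parameters in (1) require no knowledge of the graph.

## 4 Main Result

We first bound the error of Algorithm 1, then prove two lower bounds, and finally combine them. Write $x_{k|k-1}$ for the predicted vector $\hat x^0$ in period $k$, and put $\varepsilon_k=\|x_k-x^*(t_k)\|_w$.

**Lemma 2.** Under Assumption 1, for $k\ge n_{p-1}$,
$$\|x_{k|k-1}-x^*(t_k)\|_w\le e^{5/q}\max_l\varepsilon_{k-n_l}+(2q)^{p-1}p^p\,c_ph^p\sqrt{Z_{\mathcal I}(\delta)}.$$

**Lemma 3.** Under Assumption 2, $\varepsilon_k\le e^{-\tau/(2K)}\|x_{k|k-1}-x^*(t_k)\|_w$ for $k\ge1$.

**Theorem 1.** For every admissible game and every nonempty $\mathcal I\subseteq\mathcal V$, Algorithm 1 satisfies
$$\limsup_{k\to\infty}\Big(\sum_{i\in\mathcal I}|x_{i,k}-x_i^*(t_k)|^2\Big)^{1/2}\le(2pq)^p\,e^{-\tau/(2K)}\,c_ph^p\sqrt{Z_{\mathcal I}(\delta)}.\tag{2}$$

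**Proof.** Let $\rho=e^{-\tau/(4K)}$, and let $B$ be the right side of (2). By (1),
$$e^{-\tau/(2K)}e^{5/q}\le\rho,\qquad \frac1{1-\rho}\le1+\frac{4K}\tau\le2q .$$
Lemmas 2 and 3 thus give $\varepsilon_k\le\rho\max_l\varepsilon_{k-n_l}+(1-\rho)B$ for $k\ge n_{p-1}$. By induction,
$$\varepsilon_k\le B+\rho^{\lfloor k/n_{p-1}\rfloor}\max_{0\le j<n_{p-1}}\varepsilon_j .$$
Since $w_i=1$ on $\mathcal I$, (2) follows. ∎

**Remark 2.** With $\mathcal I=\mathcal V$, the theorem bounds the root-mean-square error over the players independently of the graph. This is why a Euclidean analysis sees no threshold. With $\delta=1$ and $\tau=\lceil K\ln N\rceil$, it gives $E_i\le Cc_ph^p$ for every player on every graph.

The lower bounds use two lemmas about trees. A *unit flow of depth $\ell$* consists of a rooted tree $\mathcal A$ of depth $\ell$ and a function $\varphi:\mathcal A\to(0,1]$. We require that $\varphi$ equals $1$ at the root, and that $\varphi(v)$ is the sum of $\varphi$ over the children of $v$ whenever $\operatorname{lev}(v)<\ell$. The next lemma turns a flow into a game that focuses small inputs at level $\ell$ onto the root.

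**Lemma 4.** Take a unit flow of depth $\ell\ge0$ with root $i$. Let $0<\mu'<L'$ and $b'=(L'+\mu')/(L'-\mu')$. There are a matrix $A$, a vector $u$ and a number $\beta$ with the following properties.

i) $A$ is supported on the diagonal and the edges of $\mathcal A$, with $A+A^T=2\mu'I$ and $\|A\|\le L'$.

ii) $u_i=1$, and $0<u_v\le (b')^{\operatorname{lev}(v)/2}\sqrt{\varphi(v)}$ for all $v$.

iii) $(Au)_v=0$ if $\operatorname{lev}(v)<\ell$, and $(Au)_v=\beta\sqrt{\varphi(v)}$ if $\operatorname{lev}(v)=\ell$.

iv) $\mu'\|u\|\le\beta\le\frac12L'(b')^{(\ell+1)/2}$.

An *$m$-cell anchored at $v$* is a set of $m$ strict descendants of $v$ such that the parent of each member is either $v$ or another member.

**Lemma 5.** Suppose a rooted tree has $M$ leaves, all at level $r\ge1$, and let $1\le m\le M$. For some $\ell<r$, the tree contains at least $M/(2m^3)$ disjoint $m$-cells whose anchors are at level $\ell$. Different cells may share an anchor.

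Both lower bounds use the following conventions. Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, with $\chi(0)=1$, and put
$$\epsilon=c_ph^p/\|\chi^{(p)}\|_\infty .$$
We specify games through $F^t$, with costs $J_j^t(x)=\int_0^{x_j}F_j^t(z,x_{-j})\,dz$. For a random admissible game,
$$\mathbb P\big(|x_{i,k}-x_i^*(t_k)|\ge a\big)\ge\tfrac14\ \text{ for infinitely many }k\quad\Longrightarrow\quad E_i\ge a/4.\tag{3}$$
This follows from the reverse Fatou lemma, applied to the conditional probabilities given the game, and from Markov's inequality.

**Theorem 2.** Let $i\in\mathcal V$, $r\ge1$ and $M=|S_r(i)|\ge1$. Every $\tau$-step algorithm satisfies
$$E_i\ge c_ph^p\,\frac{\sqrt{M\,b_c^{-r}}}{r}\,\exp\big(-C(\tau+\sqrt{\ln M})\big).\tag{4}$$
This remains true if a central coordinator sees all answers and schedules the evaluations adaptively, with at most $\tau$ per player and period.

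**Proof.** The construction hides one sign in many cells by parity secret sharing. Each share is visible only near a hidden point. At the equilibrium, every cell reconstructs the sign, and Lemma 4 focuses the cells' outputs onto player $i$.

Rescale the costs so that $\mu=1-8\lambda$ and $L=1+8\lambda$, where $\lambda=1/(8b_c)<1/8$. Put
$$m=\big\lceil\sqrt{\log_2(2M)}\,\big\rceil\le M,\qquad D=2\tau+2m,\qquad \eta=4\lambda/r .$$

Take a breadth-first tree rooted at $i$ and keep only the paths to $S_r(i)$. By Lemma 5, select $Q=\lceil M/(2m^3)\rceil$ disjoint cells anchored at a level $\ell<r$. Let $\mathcal A$ be the union of the paths from $i$ to their anchors. Let $\varphi(v)$ be the fraction of the cells anchored at $v$ or below it. This is a unit flow of depth $\ell$.

Apply Lemma 4 with $\mu'=\mu+\eta$ and $L'=L-\eta$. Then $L'<2$ and $b'=b_c/(1-\frac1{2r})$. Bernoulli's inequality gives
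$$\beta\le(b')^{r/2}\le\sqrt{2b_c^{\,r}}.\tag{5}$$

*Step 1: a function with a hidden zero.* Put $\epsilon_j=\epsilon(\lambda/8)^j$ for $0\le j\le2D$, and $\xi_0=0$. Given the earlier centers, draw $\xi_j$ uniformly from $[\xi_{j-1}-\lambda\epsilon_{j-1},\,\xi_{j-1}+\lambda\epsilon_{j-1}]$. The intervals $I_j=[\xi_j-\epsilon_j,\xi_j+\epsilon_j]$ are nested.

Let $g$ be the identity outside $I_0$, set $g(\xi_j\pm\epsilon_j)=\pm\epsilon_j$, and interpolate linearly. Every slope has the form $(1-\lambda/8)/(1-\lambda/8+y)$ with $|y|\le\lambda$. Hence:

- (a) All slopes of $g$ lie in $[1-2\lambda,1+2\lambda]$.
- (b) Outside $I_j$, the function $g$ is determined by $\xi_0,\dots,\xi_j$, and $|g|>\epsilon_j$.
- (c) Given $\xi_0,\dots,\xi_{j-1}$, any fixed point lies in $I_j$ with probability at most $1/8$.

Put $\zeta=\epsilon_{2D}/2$, and define
$$\psi(z)=\operatorname{sign}(z)\min\{|z|,(2\zeta-|z|)_+\},\qquad \Psi(y)=\Big(\prod_j\operatorname{sign}y_j\Big)\min_j|y_j| .$$
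Both functions are $1$-Lipschitz. For $\Psi$, this holds on each closed orthant, and $\Psi$ vanishes on their boundaries. By (b), $\psi\circ g$ vanishes outside $I_{2D}$.

*Step 2: the sampled games.* Assign sample $k$ to the epoch $\nu(k)=\lfloor k/M+\frac12\rfloor$, and put $\chi_k=\chi(k/M-\nu(k))$. Each epoch has at most $M$ samples. Draw independent uniform signs $\sigma_\nu$, one per epoch.

For each sample $k$ and each cell $G$, make the following fresh draws. Each $v\in G$ receives an independent copy $g_v$ of $g$ and a sign $s_v$. The signs are independent of the functions and uniform subject to
$$\prod_{v\in G}s_v=\sigma_{\nu(k)}.$$
Write $y_v=s_v\psi(g_v(x_v))$. For $v\in G$, define
$$F_v^{t_k}(x)=\begin{cases}g_v(x_v)-\zeta,&\text{if $v$ has no child in }G,\\ g_v(x_v)-\lambda\Psi\big([y_j]_{j\in G\text{ child of }v}\big),&\text{otherwise.}\end{cases}$$

Let $H(v)$ be the height of the subtree of $v$ within $G$, and let $H_G=\max_{v\in G}H(v)\le m-1$. The output of the cell is
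$$Y_G(x)=\lambda^{m-H_G}\,\Psi\big([y_j]_{j\in G\text{ child of the anchor}}\big).$$
If $v\in\mathcal A$ anchors $Q_v\ge1$ cells, set
$$F_v^{t_k}(x)=(Ax_{\mathcal A})_v-\frac{\eta\chi_k}{\sqrt{Q_v}}\sum_{G\text{ anchored at }v}Y_G(x).\tag{6}$$
For the other $v\in\mathcal A$, set $F_v^{t_k}(x)=(Ax_{\mathcal A})_v$. For all remaining players, set $F_v^{t_k}(x)=x_v$.

*Step 3: admissibility.* All dependencies follow tree edges. On the cell coordinates, $F^{t_k}$ is the identity plus a map with Lipschitz constant at most $2\lambda+\lambda(1+2\lambda)\le4\lambda$. This uses (a) and the fact that distinct vertices have disjoint sets of children.

Without the last term of (6), the map $F^{t_k}$ is therefore block diagonal, $\mu'$-strongly monotone and $L'$-Lipschitz. Each $Y_G$ is $1$-Lipschitz in the coordinates of $G$, and the cells are disjoint. By Cauchy–Schwarz, the omitted terms together form an $\eta$-Lipschitz map. Thus Assumption 2 holds.

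We now compute the zero of $F^{t_k}$. Induction on the height shows that, at this zero,
$$|g_v(x_v)|=\lambda^{H(v)}\zeta,\qquad y_v=\lambda^{H(v)}\zeta\prod_{j}s_j,$$
where the product runs over $v$ and its descendants in $G$. Consequently $|x_v^*(t_k)|\le\epsilon$ on the cells, and $Y_G=\sigma_{\nu(k)}\lambda^m\zeta$ for every cell. Since $Q_v=Q\varphi(v)$, Lemma 4 gives
$$x^*_{\mathcal A}(t_k)=\sigma_{\nu(k)}\chi_k\,a\,u,\qquad a=\eta\lambda^m\zeta\sqrt Q/\beta .$$
Moreover $a\|u\|\le\epsilon\sqrt M$, by Lemma 4 iv) and $\eta\le\mu'$.

Extend the equilibrium to all times by
$$x^*_{\mathcal A}(t)=au\sum_\nu\sigma_\nu\,\chi\Big(\frac t{Mh}-\nu\Big),\qquad x_v^*(t)=\sum_kx_v^*(t_k)\,\chi\Big(\frac th-k\Big)\quad(v\notin\mathcal A).$$
The bumps in each sum have disjoint supports, so the choice of $\epsilon$ gives Assumption 1. Between sampling times, set $F^t(x)=x-x^*(t)$. Every realization is now admissible.

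*Step 4: what the evaluations reveal.* For a cell member $v$, the data $(g_v,s_v)$ enter only the gradients of $v$ and of its parent. An evaluation of either gradient at $x$ is called a *probe* of $v$ at the point $x_v$. There are at most $2\tau\le D$ probes of $v$ per period.

Answer a probe as follows. While the probed point lies in the innermost revealed interval of $g_v$, and some center is still unrevealed, reveal the next center. Once all $2D$ centers are revealed, call $v$ *open* and reveal $s_v$ too. If $v$ is not open after the probe, then (b) determines $g_v(x_v)$ and gives $y_v=0$. The revealed data therefore determine every answer.

Call a revelation *lucky* if the probed point lies in the new interval. By (c), it has conditional probability at most $1/8$ given the past. Each probe causes at most one unlucky revelation. If every member of a cell becomes open in one period, then at least $mD$ of that cell's $2mD$ revelations were lucky. The probability of this is at most
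$$\binom{2mD}{mD}8^{-mD}\le2^{-mD}\le2^{-2m^2}\le\frac1{4M^2}.$$
An epoch contains at most $MQ\le M^2$ pairs of a sample and a cell. So with probability at least $3/4$, no cell is fully opened during a given epoch $\nu$.

*Step 5: the error.* We may draw each random variable at the moment it is revealed. The first $m-1$ revealed signs of a cell are then fresh fair coins, in whatever order they are requested. Only the last sign is computed from $\sigma_\nu$.

Let $\tilde x$ be the output of player $i$ at sample $k=\nu M$ in the run that uses the same draws but replaces $\sigma_\nu$ by $+1$. Then $\tilde x$ is independent of $\sigma_\nu$, and Step 4 gives $\mathbb P(\tilde x\ne x_{i,k})\le1/4$. Since $x_i^*(t_k)=\sigma_\nu a$,
$$\mathbb P\big(|x_{i,k}-x_i^*(t_k)|\ge a\big)\ge\mathbb P(\sigma_\nu\tilde x\le0)-\tfrac14\ge\tfrac14 .$$
By (3) and (5),
$$E_i\ge\frac a4\ge\frac{\epsilon\,\lambda^{m+1}(\lambda/8)^{4\tau+4m}}{4\,r\,m^{3/2}}\sqrt{Mb_c^{-r}} .$$
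This implies (4), because $m\le2+\sqrt{\log_2M}$ and $\tau\ge1$. ∎

Theorem 2 uses nonlinear gradients, and it does not let the players evaluate past costs. The next bound needs neither feature. It also reaches the critical growth rate.

**Theorem 3.** Let $\mathcal G$ have maximum degree at most $\Delta$. Let $k_0\ge1$ be an integer and put $r=k_0\tau+1$. Suppose that some sphere satisfies
$$|S_R(o)|>\Delta^r\,b_c^{(1-1/r)R}.\tag{7}$$
Then there is a player $i$ for which every $\tau$-step algorithm has $E_i\ge c\,c_p(k_0h)^p$. This remains true if each player knows its present and past cost functions completely, and the games are quadratic with a known constant Jacobian.

**Proof.** Take a breadth-first tree rooted at $o$, truncated at level $R$. Let $M(v)$ be the number of vertices of $S_R(o)$ in the subtree of $v$, and put $b=b_c^{1-1/r}\ge1$. Choose $i$ to maximize $M(v)\,b^{\operatorname{lev}(v)}$.

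At levels $R-r$ and beyond, this quantity is at most $\Delta^rb^R$. By (7) it is larger at the root, so $\operatorname{lev}(i)<R-r$. Let $\mathcal A$ consist of $i$ and its descendants $v$ within $r$ generations that have $M(v)>0$. Then $\varphi(v)=M(v)/M(i)$ is a unit flow of depth $r$. By maximality, $\varphi(v)\le b^{-j}$ in generation $j$.

Apply Lemma 4 with $\mu'=\mu$ and $L'=L$. In generation $j\le r$ it gives
$$0<u_v\le(b_c/b)^{j/2}\le\sqrt{b_c}.$$
With independent uniform signs $\sigma_\nu$, define
$$f(t)=a\sum_{\nu\ge1}\sigma_\nu\,\chi\Big(\frac t{k_0h}-\nu\Big),\qquad a=\frac{\epsilon k_0^p}{\sqrt{b_c}} .$$
Set $F^t_{\mathcal A}(x)=A(x_{\mathcal A}-f(t)u)$, and $F_v^t(x)=\mu x_v$ for the other players. This game is admissible, and $x_i^*(t)=f(t)$.

By Lemma 4 iii), only the costs in generation $r$ depend on $f$. Those players are at graph distance $r$ from $i$, because the tree is breadth-first. Up to and including period $k=\nu k_0$, information about $\sigma_\nu$ has been available for at most $k_0$ periods. It has therefore traveled at most $k_0\tau<r$ edges.

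Thus $x_{i,k}$ is independent of $\sigma_\nu$, while $x_i^*(t_k)=\sigma_\nu a$. The error is at least $a$ with probability at least $1/2$, and (3) completes the proof. ∎

The three bounds combine into an exact criterion.

**Theorem 4.** Fix $\mu,L,p,c_p,h$ and a family $\mathfrak G$ of graphs. The following are equivalent.

i) $b(\mathfrak G)<\dfrac{\kappa+1}{\kappa-1}$.

ii) For some $\delta$, Algorithm 1 with $\tau=1$ satisfies $E_i\le C_{\mathfrak G}\,c_ph^p$ for all players of all graphs in $\mathfrak G$. Here $\delta$ and $C_{\mathfrak G}$ depend only on $\mathfrak G$, $\kappa$ and $p$.

iii) For some fixed $\tau$, there are $\tau$-step algorithms whose errors $E_i$ are bounded uniformly over all players of all graphs in $\mathfrak G$.

**Proof.** Assume i), and choose $\delta\in(0,1)$ with $b_c^{1-\delta}>b(\mathfrak G)$. Then
$$Z_{\{i\}}(\delta)\le\sum_{r\ge0}V(r)\,b_c^{-(1-\delta)r}<\infty,$$
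so Theorem 1 gives ii). Clearly ii) implies iii).

Assume iii), with uniform bound $B$. Theorem 2 with $r=1$ shows that all degrees are bounded by some $\Delta$, since the right side of (4) tends to infinity with $M$. Choose $k_0$ so that the lower bound in Theorem 3 exceeds $B$, and put $r=k_0\tau+1$. Then (7) fails for every sphere of every graph in $\mathfrak G$. Summing over spheres gives
$$V(R)\le(R+1)\Delta^rb_c^{(1-1/r)R}.$$
Hence $b(\mathfrak G)\le b_c^{1-1/r}<b_c$. ∎

The same bounds determine the error on an individual graph.

**Corollary 1.** For every graph and every player $i$, every $\tau$-step algorithm satisfies
$$E_i\ge e^{-C(\tau+\sqrt{\ln N})}\,c_ph^p\sqrt{Z_i}.$$
Algorithm 1 with one correction step and $\delta=1/(1+\ln N)$ satisfies, for all players at once,
$$E_i\le C(1+\ln N)^{2p}\,c_ph^p\sqrt{Z_i}.$$
In particular, for $\tau=o(\log N)$, the minimax error of player $i$ is $c_ph^p\sqrt{Z_i}\,N^{o(1)}$.

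**Proof.** Hölder's inequality and $Z_i\ge1$ give $Z_{\{i\}}(\delta)\le Z_i^{1-\delta}N^\delta\le eZ_i$. The upper bound now follows from (1) and (2).

For the lower bound, put $R=\lceil\log_{b_c}N\rceil$ and $X=\max_{1\le r\le R}|S_r(i)|\,b_c^{-r}$. Then $X\ge1/b_c$. Players beyond distance $R$ contribute at most $1$ to $Z_i$, so
$$Z_i\le2+RX\le(2b_c+R)X.$$
Apply Theorem 2 at a maximizing radius, and absorb the factor $R\sqrt{2b_c+R}$ into the exponential. ∎

**Corollary 2.** Restrict the admissible games to potential games, meaning that each $F^t$ is a gradient. For families of bounded degree, Theorem 4 holds with the threshold
$$b_{\rm pot}=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2$$
in place of $b_c$.

The proof is in Section 7.6.

## 5 Example

We evaluate the results on three kinds of networks. All statements follow from the theorems, and no simulation is involved.

*Planar formations.* Suppose robots occupy connected subgraphs of the square grid. Then $V(r)\le(2r+1)^2$, so $b(\mathfrak G)=1$. For every condition number, one correction step keeps every robot within $O(h^p)$ of its equilibrium action, however large the formation is.

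*Sparse networks of small diameter.* The family of all graphs with maximum degree at most $\Delta\ge3$ has growth rate $\Delta-1$. By Theorem 4, size-independent tracking on this family is possible exactly when
$$\kappa<\frac{\Delta}{\Delta-2}.$$
For $\kappa>\Delta/(\Delta-2)$, put
$$\gamma=\frac12\Big(1-\frac{\ln b_c}{\ln(\Delta-1)}\Big)>0.$$
Since $|S_r(i)|\le2(\Delta-1)^r$, splitting the sum at $R=\log_{\Delta-1}N$ gives $Z_i=O(N^{2\gamma})$. If all players are within distance $(1+o(1))R$ of $i$, then also $Z_i\ge N^{2\gamma-o(1)}$.

This distance condition holds at the root of a complete $(\Delta-1)$-ary tree. With high probability it holds at every vertex of a random $\Delta$-regular graph, whose diameter is $(1+o(1))R$ (Bollobás & Fernandez de la Vega, 1982). For such a player and $\tau=o(\log N)$, the minimax error is
$$c_ph^pN^{\gamma+o(1)} .$$
By Corollary 1 and Remark 2, $\Theta(\log N)$ steps are necessary and sufficient for a size-independent error.

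For instance, networks of degree three have their threshold at $\kappa=3$. At $\kappa=9$, the exponent is $\gamma\approx0.339$.

*Fully coupled games.* On the complete graph, $Z_i=1+(N-1)/b_c$. Theorem 2 allows unlimited communication, so it applies to the partial-information setting of Chen et al. (2022) with any communication graph. With boundedly many correction steps and per-player acceleration at most $c_2$, the worst-case error of each player is at least $c_2h^2N^{1/2-o(1)}$.

## 6 Conclusion

Scalable NE tracking is decided by comparing the growth rate of the interaction graphs with $(\kappa+1)/(\kappa-1)$. Below this value, one correction step gives every order of accuracy uniformly in the network size. At or above it, no bounded number of steps gives a uniform error bound. On each graph, the one-step method is optimal for all players simultaneously, up to a factor $N^{o(1)}$.

Two questions remain open. One is the exact size of this subpolynomial factor. The other is the optimal error above the threshold when the costs are also smooth in time and in the actions, where Theorem 3 applies but the construction of Theorem 2 does not.

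## 7 Appendix

### 7.1 Proof of Lemma 1

Convolution with a smooth compactly supported probability density preserves Assumption 2, and the claimed inequalities pass to pointwise limits. We may therefore assume that $F^t$ is smooth. Then $F^t(x)-F^t(y)=A(x-y)$, where $A$ is the average Jacobian on the segment from $y$ to $x$. This matrix is supported on the diagonal and the edges, with $A+A^T\succeq2\mu I$ and $\|A\|\le L$.

Put $d_j=d(j,\mathcal I)$, $\vartheta_c=\frac12\ln b_c$, $\vartheta=(1-\delta)\vartheta_c$ and $\Omega=\sqrt{L^2-\mu^2}$. Then $\sinh\vartheta_c=\mu/\Omega$. For complex $z\ne0$, let $W_z=\operatorname{diag}(z^{d_j})$. Neighbors have $|d_j-d_l|\le1$, so
$$A(z):=W_zAW_z^{-1}=A_0+zA_++z^{-1}A_-$$
with real matrices $A_0$ and $A_\pm$. Since $\|x\|_w=\|W_{e^{-\vartheta}}x\|$, it suffices to bound $A(e^{-\vartheta})$.

For $|z|=1$, the matrix $W_z$ is unitary, so $\|A(z)\|\le L$. The maximum principle for the matrix polynomial $zA(z)$ gives
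$$\|A(e^{-\vartheta})\|\le e^{\vartheta}L\le\sqrt{b_c}\,L.$$

For a real unit vector $v$, write
$$v^TA(z)v=a_0+a_1\frac{z+z^{-1}}2+a_2\frac{z-z^{-1}}2,$$
with real $a_0,a_1,a_2$. At $z=\pm1$, monotonicity gives $|a_1|\le a_0-\mu$. At $z=\sqrt{-1}$, the norm bound gives $a_0^2+a_2^2\le L^2$. By Cauchy–Schwarz, $\mu a_0+\Omega|a_2|\le L^2$, that is,
$$|a_2|\le\Omega-(a_0-\mu)\sinh\vartheta_c .$$
Therefore
$$\begin{aligned}v^TA(e^{-\vartheta})v&=a_0+a_1\cosh\vartheta-a_2\sinh\vartheta\\&\ge\mu-\Omega\sinh\vartheta+(a_0-\mu)\big(1-\cosh\vartheta+\sinh\vartheta_c\sinh\vartheta\big).\end{aligned}$$
The last bracket is nonnegative, because $\sinh\vartheta_c\sinh\vartheta\ge\sinh^2\vartheta\ge\cosh\vartheta-1$. Convexity gives $\sinh\vartheta\le(1-\delta)\sinh\vartheta_c$. Hence $v^TA(e^{-\vartheta})v\ge\delta\mu$. ∎

### 7.2 Proof of Lemma 2

The first weight satisfies
$$\omega_0=\prod_{j=1}^{p-1}\Big(1+\frac1{qj^2}\Big)\le e^{\pi^2/(6q)}.$$
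For $l\ge1$,
$$|\omega_l|=\frac{\omega_0}{1+ql^2}\prod_{1\le j\le p-1,\ j\ne l}\frac{j^2}{|j^2-l^2|}=\frac{\omega_0}{1+ql^2}\cdot\frac{2((p-1)!)^2}{(p-1-l)!\,(p-1+l)!}\le\frac{2\omega_0}{ql^2}.$$
Thus $\sum_l|\omega_l|\le\omega_0\big(1+\frac{\pi^2}{3q}\big)\le e^{5/q}$.

For each player $j$, the Lagrange remainder formula gives
$$\Big|x_j^*(t_k)-\sum_l\omega_lx_j^*(t_{k-n_l})\Big|\le\frac{c_ph^p}{p!}\prod_ln_l\le(2q)^{p-1}p^pc_ph^p,$$
where we used $n_0=1$ and $n_l\le2ql^2$ for $l\ge1$. A vector with entries bounded by one has weighted norm at most $\sqrt{Z_{\mathcal I}(\delta)}$. The triangle inequality finishes the proof. ∎

### 7.3 Proof of Lemma 3

Write $x^*=x^*(t_k)$. Since $F^{t_k}(x^*)=0$, Lemma 1 gives
$$\|x-\alpha F^{t_k}(x)-x^*\|_w^2\le(1-2\alpha\delta\mu+\alpha^2b_cL^2)\|x-x^*\|_w^2=\Big(1-\frac1K\Big)\|x-x^*\|_w^2 .$$
Apply this $\tau$ times. ∎

### 7.4 Proof of Lemma 4

Define $P_{jv}=\sqrt{\varphi(j)/\varphi(v)}$ when $j$ is a child of $v$, and $P_{jv}=0$ otherwise. The columns of $P$ have disjoint supports and norm at most one, so $\|P\|\le1$.

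Let $z_l$ be the unit vector with entries $\sqrt{\varphi(v)}$ at level $l$ and zeros elsewhere, and put $z_{-1}=z_{\ell+1}=0$. The flow property gives $Pz_l=z_{l+1}$ and $P^Tz_l=z_{l-1}$ for $0\le l\le\ell$.

With $\Omega'=\sqrt{(L')^2-(\mu')^2}$, set
$$A=\mu'I+\tfrac12\Omega'(P-P^T).$$
The second term is skew-symmetric with norm at most $\Omega'$, which proves i).

Note that $2\mu'/\Omega'=\sqrt{b'}-1/\sqrt{b'}$. Define
$$y_{-1}=0,\qquad y_0=1,\qquad y_{l+1}=y_{l-1}+\big(\sqrt{b'}-1/\sqrt{b'}\big)y_l .$$
Induction gives $0<y_l\le(b')^{l/2}$ for $l\ge0$, so $u=\sum_{l=0}^\ell y_lz_l$ satisfies ii). The recurrence gives $Au=\beta z_\ell$ with $\beta=\frac12\Omega'y_{\ell+1}$. This proves iii) and the upper bound in iv). Finally, $\beta=\|Au\|\ge\mu'\|u\|$. ∎

### 7.5 Proof of Lemma 5

Call a vertex *heavy* if it has at least $m$ strict descendants. The root is heavy, as is every vertex of level at most $r-m$. No leaf is heavy.

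Assign each leaf to its deepest heavy ancestor. That ancestor lies at one of the levels $r-m,\dots,r-1$, so some level $\ell$ receives at least $M/m$ leaves. Each of those leaves lies in the subtree of a non-heavy child of its assigned ancestor. Such a subtree has at most $m$ vertices. Hence the heavy vertices of level $\ell$ have at least $M/m^2$ children in total.

A heavy vertex with $n\ge m$ children anchors $\lfloor n/m\rfloor$ disjoint cells made of children. A heavy vertex with $n<m$ children anchors one cell, made of its first $m$ strict descendants in breadth-first order. In both cases there are at least $n/(2m)$ cells. Subtrees of distinct vertices of level $\ell$ are disjoint, so summing proves the claim. ∎

### 7.6 Proof of Corollary 2

Replace $b_c$ by $b_{\rm pot}$ in the weights, in (1) and in (7). Put $\vartheta_c=\frac12\ln b_{\rm pot}$, so that $\cosh\vartheta_c=(L+\mu)/(L-\mu)$.

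In Section 7.1 the matrix $A$ is now symmetric. Hence $a_2=0$ and $\mu\le a_0\pm a_1\le L$. By convexity of $\cosh\vartheta-1$,
$$v^TA(e^{-\vartheta})v\ge\mu-\tfrac12(L-\mu)(\cosh\vartheta-1)\ge\delta\mu .$$
The norm estimate is unchanged. Thus Lemma 1 and Theorem 1 hold with $b_{\rm pot}$.

In Section 7.4, take instead
$$A=\tfrac12(L+\mu)I-\tfrac14(L-\mu)(P+P^T),\qquad y_l=\frac{\sinh((l+1)\vartheta_c)}{\sinh\vartheta_c}\le\frac{b_{\rm pot}^{\,l/2}}{1-1/b_{\rm pot}} .$$
This matrix is symmetric with spectrum in $[\mu,L]$. The vector $u=\sum_ly_lz_l$ has $u_i=1$, and $Au$ vanishes at all levels less than $\ell$. The proof of Theorem 3 therefore applies, with $a$ multiplied by $1-1/b_{\rm pot}$, and it produces potential games.

The proof of Theorem 4 used Theorem 2 only to bound the degrees, which are now bounded by hypothesis. The rest of that proof is unchanged. ∎
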